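# A Sharp Working-Correlation Threshold for Uniform Convergence in Longitudinal Generalized Partially Linear Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In generalized estimating equations, the working correlation is expected to change the variance of an estimator but not its rate of convergence. We ask whether this holds for the uniform error of the cubic spline estimator of the link in a longitudinal single-index model, when the covariates of a subject may be arbitrarily dependent. The answer is decided by one number, $\tau=\Lambda H\delta(R)$. Here $\Lambda\approx1.92$ is the Lebesgue constant of cardinal cubic spline projection, $H\ge1$ measures the spread of the variance weights, and $\delta(R)$ is the relative off-diagonal mass of the inverse working correlation. The population fit is sup-norm stable for every dependence structure if and only if $\tau<1$, and the estimator then attains the optimal uniform rate. If $\tau>1$, there is a fixed covariate distribution under which the bias is inflated by a power of the number of knots, and that rate is lost. For Poisson outcomes this can happen with every working correlation except independence. The largest possible loss is half an order of smoothness.

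## 1 Introduction

Generalized estimating equations (GEE; Liang and Zeger, 1986) are popular largely because little seems to be at stake in the choice of working correlation: a poor choice costs only a constant factor in variance. The same view is usually taken when the mean contains an unknown function, as in the generalized partially linear single-index model (GPLSIM) of Carroll et al. (1997). For mean-square error it is justified, because all positive definite working correlations induce equivalent $L^2$ norms. Confidence bands, however, depend on the uniform error, which this equivalence does not control sharply.

For independent data, the uniform theory rests on the sup-norm stability of least squares spline projection. Zhou, Shen and Wolfe (1998) derived the local bias of regression splines, and Huang (2003) based a general bias bound on stability. Belloni et al. (2015) and Chen and Christensen (2015) used stability to reach the optimal uniform rate of Stone (1982).

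With clustered data the spline fit is no longer local, as Welsh, Lin and Carroll (2002) observed. Lin et al. (2004) represented the smoothing spline fit as repeated smoothing of pseudo-observations. Zhu, Fung and He (2008) showed, for designs with regular joint densities, that the asymptotic bias of a regression spline nevertheless does not depend on the working correlation. For the piecewise constant fits in random forests, Saha, Basu and Datta (2023) and Young and Bühlmann (2025) work under diagonal dominance of the inverse working correlation. That condition holds for all AR(1) and all positively correlated exchangeable matrices.

Zhang et al. (2026) study the longitudinal GPLSIM under much weaker design conditions. They restrict only the marginal density of the index and allow any dependence within a subject. They state a uniform rate for the cubic spline estimator of the link and recommend bootstrap bands for it. Their proof bounds the uniform bias of the population GEE fit by the error of the best spline approximation. This raises a natural question: *for which working correlations is that bound true, whatever the dependence among a subject's covariates?*

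In this paper we answer the question exactly when the visits share a marginal covariate law. The threshold is not diagonal dominance. With five Gaussian measurements, it is crossed at an exchangeable correlation of about $0.21$ and an AR(1) correlation of about $0.35$. Above the threshold, every four times continuously differentiable link that is nowhere a cubic polynomial has a design that inflates its bias polynomially. This can happen even when the working correlation is correct.

The mechanism is a feedback loop. The working correlation passes approximation error from one visit to another, and the spline projection overshoots what it receives. A suitable design then passes on only the peaks of the overshoot.

Section 2 introduces the estimator and the quantity $\tau$. Section 3 states the results, Section 4 evaluates the threshold, and Section 5 concludes. Proofs are in the Appendix.

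## 2 Methodology

### 2.1 Longitudinal GPLSIM

Subject $i=1,\dots,n$ has outcomes $Y_i=(Y_{i1},\dots,Y_{im})^\top$ and covariates $W_i=(w_{i1},\dots,w_{im})$, where $w_{ij}=(x_{ij},z_{ij})\in\mathbb R^{p}\times\mathbb R^q$. With $\mu$ the inverse link,
$$
\mathbb E(Y_{ij}\mid W_i)=\mu\{\xi_0(w_{ij})\},\qquad \xi_0(w)=x^\top\beta_0+\eta_0(u),\qquad u=u(w)=z^\top\alpha_0 .
$$
We condition on all of $W_i$, as non-diagonal working correlations require (Pepe and Anderson, 1994). Write $\alpha(\varphi)=(\sqrt{1-|\varphi|^2},\varphi^\top)^\top$ and $\theta=(\beta,\varphi)$, with $|\varphi_0|<1$. Functions of $u$ are also regarded as functions of $w$.

### 2.2 Sieve Approximation and Profile Estimating Equations

Let $\mathcal S_K$ be the $C^2$ cubic splines on $[0,1]$ with $K$ equal cells, continued outside $[0,1]$ by their end pieces. For $f\in\mathcal S_K$ with coefficient vector $\gamma$, let $\xi_i(\theta,f)$ have entries $x_{ij}^\top\beta+f\{z_{ij}^\top\alpha(\varphi)\}$. Given a variance function $v$ and a working correlation $\widehat R$, put
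$$
s_i(\xi)=\Delta A^{-1/2}\widehat R^{-1}A^{-1/2}\{Y_i-\mu(\xi)\},\qquad \Delta=\operatorname{diag}\{\dot\mu(\xi_j)\},\quad A=\operatorname{diag}[v\{\mu(\xi_j)\}].
$$
The estimator $(\widehat\theta,\widehat\eta)$ solves
$$
\sum_{i=1}^n\Big\{\frac{\partial\xi_i(\theta,f)}{\partial(\theta,\gamma)}\Big\}^{\!\top}s_i\{\xi_i(\theta,f)\}=0. \tag{1}
$$
These are the inner and outer profile equations of Zhang et al. (2026) written jointly. Indeed, their total derivative in $\theta$ differs from the partial derivative by a combination of the spline columns.

### 2.3 The Population Projection

Let $\nu$ be the covariate law at one visit. A *design* is a law $Q$ for $(w_1,\dots,w_m)$ whose marginals all equal $\nu$. Let $R$ be the limit of $\widehat R$, and define
$$
\omega_{jk}=\frac{(R^{-1})_{jk}}{\operatorname{tr}R^{-1}},\qquad \zeta(w)=\frac{\dot\mu\{\xi_0(w)\}}{v[\mu\{\xi_0(w)\}]^{1/2}} .
$$
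Linearizing (1) at the truth produces the inner product
$$
\langle f,h\rangle_Q=\int fh\,\zeta^2d\nu+\mathcal C(f,h),\qquad
\mathcal C(f,h)=\sum_{j\ne k}\omega_{jk}\,\mathbb E_Q\{(\zeta f)(w_j)\,(\zeta h)(w_k)\}. \tag{2}
$$
With $c_R=m\lambda_{\min}(R^{-1})/\operatorname{tr}R^{-1}\in(0,1]$, every design satisfies
$$
c_R\int f^2\zeta^2d\nu\le\langle f,f\rangle_Q\le m\int f^2\zeta^2d\nu. \tag{3}
$$
Let $\Pi_K$ be the orthogonal projection onto $\mathcal S_K$ for (2). Then $\Pi_K\eta_0-\eta_0$ is the bias of the linearized fit. For the identity link with constant variance, $\Pi_K\eta_0$ is exactly the population fit at $\theta_0$. Define
$$
\mathcal L_K(Q)=\sup\{\|\Pi_Kh\|_\infty:\ \|h\|_\infty\le1\}.
$$
The uniform bias is at most $1+\mathcal L_K(Q)$ times the best spline approximation error.

### 2.4 The Amplification Index

Let $G(y,y')$ be the reproducing kernel of the integer-knot cubic splines in $L^2(\mathbb R)$. Let $a_0$ be the density of $u$, and put $a_r(u)=a_0(u)\mathbb E(\zeta^r\mid u)$ for $r=1,2$. Let $\bar\zeta(u)$ be the upper endpoint of the conditional law of $\zeta$ given $u$. Set
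$$
\Lambda=\max_y\int|G(y,y')|\,dy',\qquad H=\max_u\frac{\bar\zeta(u)a_1(u)}{a_2(u)},\qquad \delta(R)=\sum_{j\ne k}|\omega_{jk}| .
$$
The *amplification index* is
$$
\tau=\Lambda\,H\,\delta(R).
$$
It does not involve the design. We always have $H\ge1$, with equality for the identity link and constant variance.

## 3 Asymptotic Theory

### 3.1 Assumptions

**Assumption 1 (Sampling).** Subjects are i.i.d., $m\ge2$ is fixed, and $W_i$ follows a design $Q$. The law $\nu$ has compact support, and $R$ is a positive definite correlation matrix.

**Assumption 2 (Smoothness).** The link $\eta_0$ belongs to $C^4[0,1]$. On an open interval containing the range of $\xi_0$, the functions $\mu$ and $v\circ\mu$ are $C^3$, with $\dot\mu>0$ and $v\circ\mu>0$.

**Assumption 3 (Index and weights).** The index lies in $[0,1]$. The functions $a_0,a_1,a_2,\bar\zeta$ are continuous and positive there. For each $\varepsilon>0$,
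$$
\pi_\varepsilon=\operatorname*{ess\,inf}_u\ \mathbb P\{\zeta\ge(1-\varepsilon)\bar\zeta(u)\mid u\}>0 .
$$

**Assumption 4 (Outcomes and identifiability).** For some $c,C>0$, we have $\mathbb E(e^{c|Y_i|}\mid W_i)\le C$ and $\operatorname{Cov}(Y_i\mid W_i)\ge cI$. Put $\chi(w)=(x,\dot\eta_0(u)J^\top z)$, where $J=\partial\alpha(\varphi_0)/\partial\varphi^\top$. No nontrivial linear combination of the components of $\chi$ is $\nu$-almost surely a function of $u$.

**Assumption 5 (Sieve dimension and working correlation).** The deterministic sequence $K=K_n$ satisfies $K\to\infty$ and $K^7/n\to0$. With $d_n=K^{-4}+\sqrt{K/n}$, we have $\widehat R-R=O_{\mathbb P}(d_n)$.

None of these conditions restricts the dependence among the covariates of a subject. Assumption 3 holds, for example, when $a_0$ is continuous and positive and $x$ is independent of $z$ under $\nu$. Assumptions 4 and 5 are used only for the sample estimator. Assumption 5 admits the rate-optimal choice $K\asymp(n/\log n)^{1/9}$, and also undersmoothing beyond $n^{1/8}$.

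### 3.2 Main Results

**Theorem 1 (Sharp stability threshold).** *Let Assumptions 1–3 hold.*

*(i) We have $\sup_K\mathcal L_K(Q)<\infty$ for every design $Q$ if and only if $\tau<1$. In that case the bound is uniform in $Q$.*

*(ii) If $\tau\ge1$, then $\sup_Q\mathcal L_K(Q)=O(K^\kappa)$ for every*
$$
\kappa>\frac{\tau-1}{2(\tau-1+c_R)}.
$$

**Remark 1.** Below the threshold, the bias is $O(K^{-4})$ for all designs, including singular ones. At $\tau=1$ stability fails, but by less than any power of $K$. The next theorem shows that the loss is polynomial above the threshold, and that it needs no specially chosen link.

**Theorem 2 (Bias above the threshold).** *Let Assumptions 1–3 hold with $\tau>1$. Suppose that $\eta_0$ is not a polynomial of degree at most three on any interval. Then there are a design $Q$ and $\kappa>0$ such that*
$$
\|\Pi_K\eta_0-\eta_0\|_\infty\ge K^{-4+\kappa} \tag{4}
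$$
*for all sufficiently large $K$. The design can be taken absolutely continuous with respect to $\nu^{\otimes m}$, and arbitrarily close to it in total variation.*

**Remark 2.** One design serves for all large $K$, so the loss cannot be avoided by using particular numbers of knots. The link $\sin(2\pi u)$ is covered. Thus the invariance of the bias found by Zhu, Fung and He (2008) can fail for general designs, even in order of magnitude.

**Theorem 3 (Only independence is always safe).** *Let $R\ne I$, let $0<\kappa<1/2$, and let $\eta_0$ be as in Theorem 2. There is a Poisson model with log link, a uniformly distributed index and one binary covariate $x$ for which $\tau>1$. For some design in this model, (4) holds with the given $\kappa$ whenever $K$ is a sufficiently large power of two.*

**Remark 3.** Working independence has $\tau=0$ in every model. For any other working correlation, Theorems 1(ii) and 3 show that the supremum of the possible exponents is exactly $1/2$.

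Call a sequence of solutions of (1) *regular* if $|\widehat\theta-\theta_0|+\|\widehat\eta-\eta_0\|_2=O_{\mathbb P}(d_n)$.

**Theorem 4 (Uniform rate of the estimator).** *Under Assumptions 1–5, regular solutions exist with probability tending to one, for every design. Every regular sequence has the following properties.*

*(i) We have*
$$
\|\widehat\eta-\eta_0\|_\infty=O_{\mathbb P}\big\{\mathcal L_K(Q)K^{-4}+\sqrt{K\log n/n}\big\}.
$$
*If $\tau<1$ and $K\asymp(n/\log n)^{1/9}$, this is the optimal rate $(\log n/n)^{4/9}$.*

*(ii) Let $Q$ and $\kappa$ be those constructed for Theorem 2, or those for Theorem 3 with $K$ a power of two. For every sequence $K$ allowed by Assumption 5,*
$$
\mathbb P\big\{\|\widehat\eta-\eta_0\|_\infty\ge n^{-(4-\kappa)/(9-2\kappa)}/\log n\big\}\to1,
$$
*and $(4-\kappa)/(9-2\kappa)<4/9$. If also $K^{9-2\kappa}\log n=o(n)$, then every band around $\widehat\eta$ of maximal half-width $O_{\mathbb P}(\sqrt{K\log n/n})$ has simultaneous coverage tending to zero.*

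**Remark 4.** With independent data, taking $K$ slightly larger than $n^{1/9}$ makes the bias negligible. Part (ii) shows that this amount of undersmoothing can fail completely here. Zhang et al. (2026) impose the stronger condition $\sqrt nK^{-4}\to0$ at this smoothness, for the sake of inference on $\theta$. By Theorem 1(ii), that condition also absorbs the amplified bias, although the bias bound in their proof can fail. By Theorems 3 and 4, its exponent $1/8$ cannot be lowered in general for bands of the usual width.

Some common designs are safe whatever the value of $\tau$.

**Proposition 1 (Ties and fixed visit schedules).** *Let Assumptions 1–3 hold, and let $Q=Q'+Q''$ be a sum of two nonnegative measures. Suppose that under $Q'$ all differences $u_j-u_k$ lie in a finite set $\mathcal D$. Suppose that under $Q''$ each pair $(u_j,u_k)$, $j\neq k$, has a bounded density. Then $\sup_K\mathcal L_K(Q)<\infty$ for every $R$.*

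**Remark 5.** The case $Q'=0$ is the familiar setting of bounded joint densities. The component $Q'$ covers indices built from baseline covariates and from age or time at scheduled visits.

## 4 Numerical Illustration

Inverting the exchangeable and AR(1) matrices gives
$$
\delta\{R_{\rm EX}(\rho)\}=\frac{(m-1)|\rho|}{1+(m-2)\rho},\qquad
\delta\{R_{\rm AR}(\rho)\}=\frac{2(m-1)|\rho|}{m+(m-2)\rho^2}.
$$
The kernel $G$ is obtained by inverting the Toeplitz Gram matrix of the cardinal B-splines, whose band is $(1,120,1191,2416,1191,120,1)/5040$. Numerically, $\int|G(y,y')|\,dy'$ equals $1.92$, $1.86$ and $1.74$ at $y=0$, $0.1$ and $0.5$. We therefore take $\Lambda\approx1.92$. This value is not certified, and no proof uses it.

**Table 1.** Approximate positive working correlation at which $\tau=1$, when $H=1$.

| Visits $m$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Exchangeable | 0.52 | 0.35 | 0.21 | 0.11 |
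| AR(1) | 0.52 | 0.41 | 0.35 | 0.31 |

When $H>1$, as is typical for binary and count outcomes, the critical correlations are smaller.

## 5 Conclusion

Under arbitrary within-subject dependence, the working correlation leaves the mean-square rate of the spline estimator unchanged, but it can change the uniform rate. The boundary is $\Lambda H\delta(R)=1$, and it lies inside the range of correlations used in practice.

The unfavorable designs are constructed, and we do not claim that they are typical. They show that a uniform theory above the threshold needs either an assumption on the joint law of the covariates, such as that of Proposition 1, or extra undersmoothing. We have not determined the exact worst-case exponent for a given pair $(\nu,R)$. Unequal knots and visit-specific marginal laws also remain to be treated.

## References

Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36, 293–304.

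Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. *J. Econometrics* 186, 345–366.

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* 92, 477–489.

Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* 188, 447–465.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* 31, 1600–1635.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika* 73, 13–22.

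Lin, X., Wang, N., Welsh, A. H. and Carroll, R. J. (2004). Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data. *Biometrika* 91, 177–193.

Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Comm. Statist. Simulation Comput.* 23, 939–951.

Saha, A., Basu, S. and Datta, A. (2023). Random forests for spatially dependent data. *J. Amer. Statist. Assoc.* 118, 665–683.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

Welsh, A. H., Lin, X. and Carroll, R. J. (2002). Marginal longitudinal nonparametric regression: locality and efficiency of spline and kernel methods. *J. Amer. Statist. Assoc.* 97, 482–493.

Young, E. H. and Bühlmann, P. (2025). Clustered random forests with correlated data for optimal estimation and inference under potential covariate shift. arXiv:2503.12634.

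Zhang, T., Wang, Y., Lu, Y. and Ran, M. (2026). Block empirical likelihood inference for longitudinal generalized partially linear single-index models. arXiv:2602.14981.

Zhou, S., Shen, X. and Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* 26, 1760–1782.

Zhu, Z., Fung, W. K. and He, X. (2008). On the asymptotics of marginal regression splines with longitudinal data. *Biometrika* 95, 907–917.

## Appendix A Proofs

We write $\delta=\delta(R)$, and $c,C$ denote positive constants whose values may change. We use three standard facts about splines (de Boor, 2001).

- The B-splines satisfy $\|\sum_\iota\gamma_\iota B_\iota\|_2^2\asymp|\gamma|^2/K$.
- For $f\in\mathcal S_K$ and $j\le3$, we have $|f^{(j)}|\le CK^{j+1/2}\|f\|_2$ on $[-1/K,1+1/K]$.
- Some $\bar\eta_K\in\mathcal S_K$ satisfies $\|(\bar\eta_K-\eta_0)^{(j)}\|_\infty\le CK^{j-4}$ for $j\le3$.

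### A.1 Auxiliary Lemmas

Let $G_K(t,u)=G_{K,t}(u)$ be the reproducing kernel of $\mathcal S_K$ in $L^2(a_2\,du)$. The working-independence projection is $P_Kh(t)=\int G_{K,t}\,h\,\zeta^2d\nu$.

Let $\psi$ be the function of period one equal to $1-30y^2(1-y)^2$ on $[0,1]$. It has mean zero, and $|\psi|\le1$, $\psi(0)=1$, $\psi(1/2)=-7/8$. The first lemma collects known facts. Part (c) is the Bernoulli-polynomial bias of Barrow and Smith (1978) and Zhou, Shen and Wolfe (1998).

**Lemma 1 (Local kernels).**

*(a) We have $|G_K(t,u)|\le CKe^{-cK|t-u|}$ and $|G(y,y')|\le Ce^{-c|y-y'|}$. Moreover $\int G(y,y')dy'=1$ and $\Lambda>1$.*

*(b) If $t=t_K$ satisfies $K\min(t,1-t)\to\infty$, then*
$$
\int_0^1|a_2(u)G_K(t,u)-KG(Kt,Ku)|\,du\to0 .
$$

*(c) We have $\|P_K\eta_0-\eta_0\|_\infty\le CK^{-4}$. For $t$ as in (b),*
$$
720K^4(P_K\eta_0-\eta_0)(t)=\eta_0^{(4)}(t)\psi(Kt)+o(1).
$$

*Proof.* (a) The inverse of a banded positive definite matrix decays geometrically away from the diagonal, with constants depending only on the bandwidth and the spectral bounds (Demko, Moss and Smith, 1984). Applying this to the normalized B-spline Gram matrices gives the two kernel bounds. Hence $G$ reproduces cubic polynomials. Thus $\int G(y,y')dy'=1$ and $\int(y'-y)^2G(y,y')dy'=0$. So $G(y,\cdot)$ changes sign, and $\Lambda>1$.

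(b) Pass to a subsequence along which $Kt-\lfloor Kt\rfloor\to y$. The functions
$$
y'\mapsto K^{-1}a_2(t)\,G_K\{t,(\lfloor Kt\rfloor+y')/K\}
$$
are integer-knot splines on intervals exhausting $\mathbb R$, and they are dominated by $Ce^{-c|y'|}$. They therefore have locally uniform subsequential limits. By continuity of $a_2$, the integral of any such limit against a cardinal B-spline is the value of that B-spline at $y$. So the limit is $G(y,\cdot)$, and dominated convergence gives (b).

(c) The first bound follows from (a) and Taylor's theorem. For the second, note that $y^4+\psi(y)/30$ is an integer-knot cubic spline. Hence $\eta_0(u)$ equals an element of $\mathcal S_K$, minus $\eta_0^{(4)}(t)\psi(Ku)/(720K^4)$, plus a remainder that is $o(|u-t|^4)$ uniformly in $t$. The integer translates of a cardinal B-spline sum to one, so $\psi$ is orthogonal to each of them. Thus $\int G(y,y')\psi(y')dy'=0$. Now apply $P_K-I$ at $t$ and use (a) and (b). ∎

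The next lemma is a form of the Aubin–Nitsche duality argument.

**Lemma 2 (Weak convergence of residuals).** *Fix $Q$. Let $r_K$ be bounded in $L^2(\nu)$ with $\Pi_Kr_K=0$. Suppose that the $L^2(\nu)$ distance from $r_K$ to the functions of $u$ tends to zero. Then $r_K\to0$ weakly in $L^2(\nu)$.*

*Proof.* Let $\Pi_\infty$ be the projection for (2) onto the closed subspace of functions of $u$. Fix $\phi\in L^2(\nu)$. By (3) and spline approximation, $\Pi_K\phi\to\Pi_\infty\phi$. Therefore
$$
\langle r_K,\phi\rangle_Q=\langle r_K,\Pi_\infty\phi-\Pi_K\phi\rangle_Q+\langle r_K-\Pi_\infty r_K,\phi\rangle_Q\to0 .
$$
By (3), every bounded linear functional on $L^2(\nu)$ has this form. ∎

**The cascade construction.** Assume $\delta>0$ and fix $u_0\in[0,1]$. Put
$$
\zeta_0=\bar\zeta(u_0),\qquad H_0=\frac{\zeta_0a_1(u_0)}{a_2(u_0)}\ge1,\qquad \tau_0=\Lambda H_0\delta,\qquad \bar\omega=\sum_{j\ne k}\omega_{jk}.
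$$
We work in a neighborhood of $u_0$ on which $\max a_0\le2\min a_0$. For an interval $I$, write $\nu(I)$ for $\nu\{u\in I\}$. We set $\operatorname{sgn}0=1$.

Let $y_*\in[0,1)$ attain the maximum defining $\Lambda$. Given $0<\varepsilon<1/4$, choose an integer $T\ge2$ and $0<\varepsilon'\le\varepsilon$, depending only on $\varepsilon$, such that
$$
\int_{|y'|\ge T}|G(y_*,y')|\,dy'\le\varepsilon,\qquad \sup_{|y-y_*|\le\varepsilon'}\|G(y,\cdot)-G(y_*,\cdot)\|_1\le\varepsilon. \tag{5}
$$
Set $b=\lceil4mT/(\varepsilon\varepsilon'\pi_\varepsilon)\rceil$.

A *cascade* has an origin $t_0$, a real scale $K_0>0$ and an integer size $N\ge4Tb$. It uses the coordinate $y=y(u)=K_0(u-t_0)$. Let $L$ be the largest integer with $4Tb^L\le N$, and put $N'=(2L+3)N$. The *site* of the cascade is $\{0\le y<N'\}\subset[0,1]$, and its *levels* are
$$
I_l=\{(2l+1)N\le y<(2l+1)N+4Tb^l\},\qquad l=0,\dots,L .
$$
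Each level is at distance at least $N/K_0$ from the other levels and from the ends of the site.

Divide $I_l$ into $2b^l$ blocks of $y$-length $2T$, labelled $+$ and $-$ alternately. On a block with label $\pm$ and integer midpoint $y_B$, define
$$
\sigma(u)=\pm\operatorname{sgn}G(y_*,y-y_B).
$$
Each block contains a *window* of $y$-radius $\varepsilon'$. For $l<L$, the window is centered at $y_B+y_*$. For $l=L$, it is centered at $y_B$ in the $+$ blocks and at $y_B+1/2$ in the $-$ blocks.

Let $E_l^\pm$ be the set of $w$ such that $u$ lies in a window of a $\pm$ block of $I_l$ and $\zeta(w)\ge(1-\varepsilon)\bar\zeta(u)$. Put $\nu_l^\pm=\nu(\cdot\mid E_l^\pm)$. We have
$$
\nu(I_l)\le 4Tb^l\max a_0/K_0,\qquad \nu(E^\pm_{l+1})\ge2\varepsilon'b^{l+1}\pi_\varepsilon\min a_0/K_0 .
$$
The choice of $b$ therefore gives
$$
m\,\nu(I_l)\le\varepsilon\,\nu(E^\pm_{l+1}). \tag{6}
$$

For each $l<L$ and each visit $j$, form a measure on $(w_1,\dots,w_m)$ as follows.

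1. The *parent* $w_j$ has the measure $(1-\varepsilon)\nu$ restricted to $\{u\in I_l\}$.
2. Given $w_j$, the *children* $w_k$, $k\ne j$, are independent. Child $k$ has law $\nu_{l+1}^{\pm}$, where the sign is $-\sigma(u_j)\operatorname{sgn}\omega_{jk}$.

The measure of the cascade is the sum of these measures over $l$ and $j$. In each marginal the parents contribute at most $(1-\varepsilon)\nu$. By (6), the children contribute at most $\varepsilon\nu$.

Take countably many cascades with disjoint sites of small total length, and let $Q^c$ be the sum of their measures. Let $\nu_j\ge0$ be $\nu$ minus the $j$th marginal of $Q^c$. The measures $\nu_j$ have a common mass $\varsigma$ close to one. Hence
$$
Q=Q^c+\varsigma^{1-m}\nu_1\otimes\cdots\otimes\nu_m \tag{7}
$$
is a design. It is absolutely continuous with respect to $\nu^{\otimes m}$, and within total variation distance $1-\varsigma^m$ of it.

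Let $K\to\infty$ along a sequence, and select one cascade of $Q$ for each $K$. Call the selection *tuned* if the cascades share one value of $\varepsilon$, their sites shrink to $u_0$, $N\ge K^{1/4}$, and
$$
\operatorname{dist}(Kt_0,\mathbb Z)+N'|K/K_0-1|\to0 . \tag{8}
$$

**Lemma 3 (Recursion along a cascade).** *Take a tuned selection and bounded functions $h=h_K$. Put $e=P_Kh-h$ and $r=\Pi_Kh-h$. Suppose that $\sup_K\|e\|_\infty<\infty$, that $|e|\le2$ on the levels, and that $h$ is within $o(1)$ of a function of $u$ in $L^2(\nu)$. Define $S_l,D_l,X_l$ by*
$$
S_l\pm D_l=\int(\zeta/\zeta_0)\,r\,d\nu_l^\pm,\qquad X_l=|S_l|+|D_l|,
$$
*with $S_{L+1}=D_{L+1}=0$. There are constants $\varepsilon_0,C>0$, depending only on $R$, such that the following holds. If $\varepsilon\le\varepsilon_0$ and $K$ is large, then for $0\le l\le L$,*
$$
\Big|S_l\pm D_l-\Big\{\int e\,d\nu_l^\pm\pm\tau_0D_{l+1}-H_0\bar\omega S_{l+1}\Big\}\Big|\le C\varepsilon(1+H_0X_{l+1}). \tag{9}
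$$

*Proof.* In this proof, the constants in bounds that are not $o(1)$ depend only on $R$. All $o(1)$ terms are uniform over the levels. Let $M_l$ be the supremum of $|r(w)|$ over $u(w)\in I_l$, and put $M_{-1}=0$. For large $K$ we have $X_l\le2M_l$.

Fix $w$ with $t=u(w)\in I_l$. The orthogonality relation $\langle G_{K,t},r\rangle_Q=0$ reads
$$
r(w)=e(w)-\sum_{j\ne k}\omega_{jk}\,\mathbb E_Q\{\zeta(w_j)G_K(t,u_j)\,(\zeta r)(w_k)\}. \tag{10}
$$
We split the expectation into four parts.

*The product part of (7).* By best approximation and (3), $r$ is bounded in $L^2(\nu)$. Lemma 2 gives $\int\zeta r\,d\nu_k\to0$. Since $\int\zeta|G_{K,t}|\,d\nu_j$ is bounded, this part is $o(1)$.

*The part of $Q^c$ with $u_j\notin I_l$.* Here $|u_j-t|\ge N/K_0$. By Lemma 1(a) and $N\ge K^{1/4}$, this part is also $o(1)$.

*Visit $j$ is a parent in $I_l$.* The contribution to the right side of (10) is exactly
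$$
(1-\varepsilon)\zeta_0\int_{I_l}G_K(t,u)a_1(u)\{\delta\sigma(u)D_{l+1}-\bar\omega S_{l+1}\}\,du . \tag{11}
$$
By (8), $Ku-y(u)$ is within $o(1)$ of one integer throughout the site. By Lemma 1, the kernel $\zeta_0a_1(u)G_K(t,u)$ is then within $o(1)$ of $H_0K_0G\{y(t),y(u)\}$ in $L^1(I_l)$. So (11) is at most $C_1H_0X_{l+1}$ in absolute value. If $t$ lies in a $\pm$ window, (5) shows that (11) equals
$$
\pm\tau_0D_{l+1}-H_0\bar\omega S_{l+1}+O(\varepsilon H_0X_{l+1}).
$$

*Visit $j$ is a child in $I_l$.* For large $K$, we have $\zeta\ge\zeta_0/2$ on $E_l^\pm$ and $\int|G_{K,t}|a_2\le2\Lambda$. With (6), this gives
$$
\nu(I_{l-1})\int\zeta|G_{K,t}|\,d\nu_l^\pm\le C\varepsilon/\zeta_0 .
$$
If $k$ is another child, conditional independence bounds the term by $C\varepsilon M_l$. If $k$ is the parent, the term is at most
$$
C\varepsilon\,\frac{a_1(u_0)}{\zeta_0a_0(u_0)}\,M_{l-1}\le C\varepsilon M_{l-1}/H_0,
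$$
because $a_1^2\le a_0a_2$.

Combining the four parts gives
$$
M_l\le3+C_1H_0X_{l+1}+C\varepsilon(M_l+M_{l-1}/H_0).
$$
We claim that $M_l\le7+2C_1H_0X_{l+1}$, and we use induction upward in $l$. The claim for $l-1$ gives $M_{l-1}/H_0\le7+4C_1M_l$, which is trivially true when $l=0$. For small $\varepsilon$, substitution in the last display gives the claim for $l$.

The child terms are therefore $O\{\varepsilon(1+H_0X_{l+1})\}$. Finally, integrate (10) against $(\zeta/\zeta_0)\,d\nu_l^\pm$ and use $\zeta/\zeta_0=1+O(\varepsilon)$ on $E_l^\pm$. This gives (9). ∎

**Lemma 4 (Placement of cascades).** *Fix $u_0$ and $\varepsilon$. There is a design (7), with $\varsigma$ arbitrarily close to one, that admits both of the following:*

*(a) a tuned selection along $K=2^i$, with $N=\lceil2^i/i^3\rceil$;*

*(b) a tuned selection along all large integers $K$, with $N\asymp K^{1/3}$.*

*Proof.* In both cases $L=O(i)$ when $2^i\le K<2^{i+1}$.

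For (a), use one cascade for each $i$, with $K_0=2^i$ and origin a multiple of $2^{-i}$. It fits in an interval of length $O(i^{-2})$.

For (b), take $N=\lceil2^{i/3}\rceil$ and the scales
$$
K_0=2^i\{1+g/(i^2N')\},\qquad g=0,\dots,i^2N'.
$$
For each scale use $i$ consecutive cascades, with origins $t_j=t_0+j(N'+1/i)/K_0$ for $0\le j<i$. Every $K\in[2^i,2^{i+1})$ has a scale with $|K/K_0-1|\le1/(i^2N')$. For that scale,
$$
Kt_j=Kt_0+jN'+j/i+O(1/i).
$$
So some $j$ has $\operatorname{dist}(Kt_j,\mathbb Z)=O(1/i)$, and (8) holds. These cascades need total length $O(i^3N'^22^{-i})=O(i^52^{-i/3})$.

Both lengths are summable in $i$. Place the groups $i\ge i_0$ side by side so that they accumulate at $u_0$, and take $i_0$ large. ∎

**Lemma 5 (Expansion of the estimator).** *Under Assumptions 1–5, regular solutions exist with probability tending to one. There are deterministic vectors $\vartheta_K=o(K^{-4})$ and random splines $Z_n$ such that every regular sequence satisfies*
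$$
\|\widehat\eta-\Pi_K(\eta_0-\vartheta_K^\top\chi)-Z_n\|_\infty=o_{\mathbb P}(d_n).
$$
*Moreover $\|Z_n\|_\infty=O_{\mathbb P}(\sqrt{K\log n/n})$, and $\|Z_n\|_2\ge c\sqrt{K/n}$ with probability tending to one.*

*Proof.* *Population part.* Let $\mathcal V_K=\{\vartheta^\top\chi+f:f\in\mathcal S_K\}$, with inner product (2) and norm $\|\cdot\|_Q$. By Assumption 4 and (3),
$$
\|\vartheta^\top\chi+f\|_Q\asymp|\vartheta|+\|f\|_2\qquad\text{for all }f\in L^2[0,1].
$$
Let $h^*=\vartheta_K^\top\chi+f_K$ be the projection of $\eta_0$ onto $\mathcal V_K$. Then $f_K=\Pi_K(\eta_0-\vartheta_K^\top\chi)$ and $\|h^*-\eta_0\|_Q=O(K^{-4})$. The Gram matrix of $\chi-\Pi_K\chi$ has a bounded inverse, and it maps $\vartheta_K$ to $\langle\chi,\eta_0-\Pi_K\eta_0\rangle_Q$. Lemma 2, applied to $K^4(\eta_0-\Pi_K\eta_0)$, gives $\vartheta_K=o(K^{-4})$.

*Noise.* For a function $\phi$ of $w$, write $\phi_i$ for the vector of its values at the visits of subject $i$. Let $s_i^0$ be the score at the true predictor, with $\widehat R$ replaced by $R$. Define $\Upsilon_i\in\mathcal V_K$ by
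$$
\langle\Upsilon_i,\phi\rangle_Q=\phi_i^\top s_i^0/\operatorname{tr}R^{-1},\qquad \phi\in\mathcal V_K .
$$
Let $\bar\Upsilon$ be their average, and let $Z_n$ be its spline component.

The $\Upsilon_i$ are i.i.d. and centered. Their covariance operator has spectrum in $[c,C]$, and $\|\Upsilon_i\|_Q\le CK^{1/2}(1+|Y_i|)$. Hence $n\|\bar\Upsilon\|_Q^2$ has mean of order $K$ and variance $O(K+K^2/n)$. So $\|\bar\Upsilon\|_Q\asymp\sqrt{K/n}$ with probability tending to one. The $\chi$-coefficient of $\bar\Upsilon$ is $O_{\mathbb P}(n^{-1/2})$, so $\|Z_n\|_2$ has the same order.

Evaluation of the spline component at $t$ is represented by some $\phi\in\mathcal V_K$ with $\|\phi\|_Q\le CK^{1/2}$ and $\|\phi\|_\infty\le CK$. Apply Bernstein's inequality at four equally spaced points in each cell. This gives the bound on $\|Z_n\|_\infty$.

*Linearization.* Identify $(\theta,f)$ with $h=(\theta-\theta_0)^\top\chi+f\in\mathcal V_K$. For a direction $\phi=\tilde\vartheta^\top\chi+\tilde f$, let $\phi^h$ be the derivative of the predictor at $(\theta,f)$ in the direction $(\tilde\vartheta,\tilde f)$. Equation (1) is $\Psi_n(h)=0$, where
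$$
\langle\Psi_n(h),\phi\rangle_Q=(n\operatorname{tr}R^{-1})^{-1}\sum_i(\phi^h_i)^\top s_i\{\xi_i(\theta,f)\}.
$$
Fix $M$. The following bounds are uniform over $\|h-h^*\|_Q\le Md_n$ and $\|\phi\|_Q\le1$. On this set,
$$
|\theta-\theta_0|+\|f-\bar\eta_K\|_2=O(d_n),\qquad \|h-\eta_0\|_\infty=O(K^{1/2}d_n).
$$
Also $K^3d_n\to0$. Taylor's theorem and the spline inequalities give
$$
\xi(\theta,f)-\xi_0=h-\eta_0+O(K^{3/2}d_n^2),\qquad \phi^h=\phi+\ell+O(K^{5/2}d_n^2).
$$
Here $\ell=O(K^{3/2}d_n)$ is the sum of

- $\tilde f'(u)\,z^\top(\alpha-\alpha_0)$,
- $(f-\eta_0)'(u)\,z^\top J\tilde\vartheta_\varphi$, where $\tilde\vartheta_\varphi$ is the $\varphi$-part of $\tilde\vartheta$, and
- finitely many fixed bounded functions with coefficients $O(d_n)$.

Similarly,
$$
s_i\{\xi_i(\theta,f)\}=s_i^0+s_i^1-F_i(h-\eta_0)_i+O_{\mathbb P}(K^{3/2}d_n^2)(1+|Y_i|).
$$
The term $s_i^1$ is linear in $\widehat R^{-1}-R^{-1}$, with conditionally centered coefficients. The matrix $F_i$ is $-\partial s_i/\partial\xi^\top$ at the true predictor and $R$. Its conditional mean has entries $\zeta(w_{ij})(R^{-1})_{jk}\zeta(w_{ik})$.

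For an orthonormal basis of $\mathcal S_K$, the squares of the basis functions sum to $O(K)$ pointwise, and the squares of their derivatives sum to $O(K^3)$. Expand in this basis and take second moments of the coefficients. This shows that the averages of $\ell_i^\top s_i^0$ and of $\phi_i^\top s_i^1$ are uniformly $O_{\mathbb P}(K^{3/2}n^{-1/2}d_n)=O_{\mathbb P}(Kd_n^2)$. The same bound holds for the centered average of $\phi_i^\top F_i(h-\eta_0)_i$, whose mean is $\operatorname{tr}(R^{-1})\langle\phi,h-h^*\rangle_Q$.

The product $\phi_i^\top s_i^0$ yields $\bar\Upsilon$. All remaining products average to $O_{\mathbb P}(K^{5/2}d_n^2)$ by the sup-norm bounds. Hence, uniformly on the ball,
$$
\|\Psi_n(h)-\bar\Upsilon+(h-h^*)\|_Q=O_{\mathbb P}(K^{5/2}d_n^2). \tag{12}
$$

*Roots.* For large $M$, (12) shows that $h\mapsto h+\Psi_n(h)$ maps the ball into itself with probability tending to one. Brouwer's theorem then gives a root. Any regular solution lies in such a ball with probability arbitrarily close to one. By (12), it equals $h^*+\bar\Upsilon$ plus a remainder whose spline component has sup-norm $O_{\mathbb P}(K^3d_n^2)=o_{\mathbb P}(d_n)$. ∎

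### A.2 Proofs of Theorems

**Proof of Theorem 1.** *Upper bounds.* The constants in this part do not depend on $Q$. Define $\mathcal A$ on $\mathcal S_K$ by $\mathcal Af(t)=\mathcal C(f,G_{K,t})$. This operator is self-adjoint in $L^2(a_2\,du)$, and $I+\mathcal A\ge c_R$ by (3).

The spline $\phi_t=(I+\mathcal A)^{-1}G_{K,t}$ satisfies $\Pi_Kh(t)=\langle\phi_t,h\rangle_Q$. Put $\|f\|_*=\int|f|a_1$. Then
$$
\mathcal L_K(Q)\le C\sup_t\|\phi_t\|_*,\qquad \|\phi_t\|_2\le CK^{1/2},\qquad\|G_{K,t}\|_*\le C .
$$
By Fubini's theorem,
$$
\|\mathcal Af\|_*\le\sum_{j\ne k}|\omega_{jk}|\,\mathbb E_Q\{|\zeta f|(w_j)\,\bar\zeta(u_k)\|G_{K,u_k}\|_*\}.
$$
Fix $\tau'>\tau$. By Lemma 1, $\delta\bar\zeta(u)\|G_{K,u}\|_*\le\tau'$ except when $u$ is within $C/K$ of an endpoint. The exceptional set has probability $O(1/K)$. Using the Cauchy–Schwarz inequality on that set gives
$$
\|\mathcal Af\|_*\le\tau'\|f\|_*+CK^{-1/2}\|f\|_2 . \tag{13}
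$$

If $\tau<1$, take $\tau'<1$. Since $\phi_t=G_{K,t}-\mathcal A\phi_t$, inequality (13) gives $\|\phi_t\|_*\le C/(1-\tau')$. This proves sufficiency in (i).

If $\tau\ge1$, write
$$
\phi_t=\int_0^\infty e^{-s}f_s\,ds,\qquad f_s=e^{-s\mathcal A}G_{K,t}.
$$
The spectral bound gives $\|f_s\|_2\le CK^{1/2}e^{(1-c_R)s}$. Apply (13) to $f_s=G_{K,t}-\int_0^s\mathcal Af_{s'}\,ds'$. Since $\tau'>1-c_R$, Grönwall's inequality gives $\|f_s\|_*\le Ce^{\tau's}$. Therefore
$$
\|\phi_t\|_*\le C\int_0^\infty\min\{e^{(\tau'-1)s},K^{1/2}e^{-c_Rs}\}\,ds\le CK^{(\tau'-1)/\{2(\tau'-1+c_R)\}} .
$$
Taking $\tau'$ close to $\tau$ proves (ii).

*Necessity in (i).* Let $\tau\ge1$, and choose $u_0$ with $\tau_0=\tau$. Build $Q$ from the cascades in Lemma 4(a), but let $\varepsilon$ vary with $i$ so that each of the values $1/5,1/6,\dots$ occurs infinitely often. A value is used only when $i$ is large enough that $N\ge4Tb$. Since $b\ge2$, the lengths of the sites remain $O(i^{-2})$.

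Suppose that $\sup_K\mathcal L_K(Q)=C_Q<\infty$. Fix one of the values of $\varepsilon$, and follow the tuned selection that uses it. Let $h=\mp1$ on all $\pm$ windows of the selected cascade, and $h=0$ elsewhere. By Lemma 1(a), $\|P_Kh\|_\infty\le C\varepsilon$. So Lemma 3 applies for small $\varepsilon$, and $\int e\,d\nu_l^\pm=\pm1+O(\varepsilon)$.

We also have $X_l\le2(1+C_Q)$. Hence (9) gives
$$
D_l\ge1+\tau D_{l+1}-C\varepsilon(1+C_Q),
$$
with $C$ independent of $\varepsilon$. For sufficiently small $\varepsilon$, downward induction gives $D_0\ge(L+1)/2$. As $L\to\infty$, this contradicts the bound on $X_0$. ∎

**Proof of Theorem 2.** Choose $u_0\in(0,1)$ with $\tau_0>1$ and $\eta_0^{(4)}(u_0)\ne0$. Take the design of Lemma 4, with $\varepsilon$ to be fixed below.

For use in Theorem 4, we allow a perturbation $g_K(w)$ with $\|g_K\|_\infty=o(K^{-4})$. Apply Lemma 3 to
$$
h=720K^4(\eta_0+g_K)/\eta_0^{(4)}(u_0).
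$$
By Lemma 1(c) and (8), $e$ is uniformly bounded, and $e=\psi\{y(u)\}+o(1)$ on the levels. So the hypotheses of Lemma 3 hold. At the last level, (9) gives
$$
D_L=\tfrac{15}{16}+O(\varepsilon),\qquad S_L=\tfrac1{16}+O(\varepsilon).
$$
For $l<L$, both integrals $\int e\,d\nu_l^\pm$ equal $\psi(y_*)+O(\varepsilon)$.

Put $C_0=4\Lambda/(\Lambda-1)$, so that $C_0/\Lambda=C_0-4$. We show by downward induction that
$$
D_l\ge\tfrac12,\qquad|S_l|\le C_0D_l . \tag{14}
$$
This holds at $l=L$ for small $\varepsilon$. Suppose that it holds at $l+1$. Then the error in (9) is $O(\varepsilon\tau_0D_{l+1})$. Also $|H_0\bar\omega|\le\tau_0/\Lambda$ and $|\psi(y_*)|\le2\tau_0D_{l+1}$. So, with $C_2$ depending only on $R$,
$$
D_l\ge(1-C_2\varepsilon)\tau_0D_{l+1},\qquad |S_l|\le(C_0-2+C_2\varepsilon)\tau_0D_{l+1}.
$$
Fix $\varepsilon$ small enough for the preceding steps, and such that
$$
C_2\varepsilon(1+C_0)\le2,\qquad \tau_1=(1-C_2\varepsilon)\tau_0>1 .
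$$
Then (14) holds at $l$, and $D_l\ge\tau_1D_{l+1}$. Consequently $\|r\|_\infty\ge D_0/2\ge\tau_1^L/4$. Since $b^{L+1}>N/(4T)$, we obtain
$$
\|\Pi_K(\eta_0+g_K)-\eta_0\|_\infty\ge cK^{-4}N^{\kappa_1},\qquad\kappa_1=\frac{\log\tau_1}{\log b}, \tag{15}
$$
for all large $K$ in any tuned selection. With Lemma 4(b) and $g_K=0$, this gives (4) for every $\kappa<\kappa_1/3$. The remaining properties of $Q$ were noted after (7). ∎

**Proof of Theorem 3.** Let $z$ be uniform on $[0,1]^2$, with $\alpha_0=(1,0)^\top$. Let $x$ be an independent Bernoulli variable with success probability $\pi$, and put $\beta_0=\log(1/\pi)$. Then $\zeta=\pi^{-x/2}e^{\eta_0(u)/2}$. Hence $\pi_\varepsilon\ge\pi$, and at every $u_0$,
$$
H_0=\frac{\pi^{-1/2}(1-\pi+\pi^{1/2})}{2-\pi}\ge\tfrac12\pi^{-1/2}.
$$
Since $R\ne I$, we have $\delta>0$.

Apart from $\tau_1>1$, the restrictions on $\varepsilon$ in the proof of Theorem 2 depend only on $R$. We may therefore fix $\varepsilon$ before $\pi$. Then $\tau_1\ge c\pi^{-1/2}$ and $b\le C/\pi$, with constants depending only on $R$. For small $\pi$, it follows that $\tau_1>1$ and
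$$
\kappa_1\ge\frac{\log(c\pi^{-1/2})}{\log(C/\pi)}>\kappa .
$$
Now apply (15) with the selection of Lemma 4(a), for which $N\asymp K/\log^3K$. ∎

**Proof of Theorem 4.** Existence is part of Lemma 5. Put $f_K=\Pi_K(\eta_0-\vartheta_K^\top\chi)$. Comparison with $\bar\eta_K$ gives
$$
\|f_K-\eta_0\|_\infty\le C\mathcal L_K(Q)K^{-4},\qquad\|f_K-\eta_0\|_2\le CK^{-4}.
$$
Part (i) follows from Lemma 5 and Theorem 1.

For (ii), apply (15) with $g_K=-\vartheta_K^\top\chi$. It gives $\|f_K-\eta_0\|_\infty\ge K^{-4+\kappa}$ for large $K$. If $K^{9-2\kappa}\log n=o(n)$, this term dominates both $\sqrt{K\log n/n}$ and $d_n$. By Lemma 5, with probability tending to one,
$$
\|\widehat\eta-\eta_0\|_\infty\ge\tfrac12K^{-4+\kappa}. \tag{16}
$$
This proves the statement about bands.

Now let $K_*=(n/\log^2n)^{1/(9-2\kappa)}$. Along the indices with $K\le K_*$, (16) applies and gives the claimed lower bound. Along the remaining indices, $K^{-4}=o(\sqrt{K/n})$. There Lemma 5 gives
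$$
\|\widehat\eta-\eta_0\|_\infty\ge\|\widehat\eta-\eta_0\|_2\ge c\sqrt{K_*/n}\ge n^{-(4-\kappa)/(9-2\kappa)}/\log n
$$
with probability tending to one. ∎

**Proof of Proposition 1.** The argument is the usual proof of a Wiener-type lemma on a graph of polynomial growth. Split $\mathcal C=\mathcal C'+\mathcal C''$ according to $Q=Q'+Q''$, and put
$$
[f,h]=\int fh\,\zeta^2d\nu+\mathcal C'(f,h).
$$
Since $c_R/m\le\omega_{jj}\le1$, this form also satisfies (3). Hence the matrix $\Gamma=K([B_\iota,B_{\iota'}])$ has spectrum in a fixed interval $[c,C]$, and
$$
\Gamma^{-1}=C^{-1}\sum_{s\ge0}(I-\Gamma/C)^s .
$$
An entry of $(I-\Gamma/C)^s$ vanishes unless $\iota-\iota'$ is within $4s$ of $K$ times a sum of at most $s$ elements of $\mathcal D$. Each row therefore has at most $(8s+1)(s+1)^{|\mathcal D|}$ nonzero entries. Its Euclidean norm is at most $(1-c/C)^s$. By the Cauchy–Schwarz inequality, the absolute row sums of $\Gamma^{-1}$ are bounded uniformly in $K$.

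Let $\|h\|_\infty\le1$ and $f=\Pi_Kh$. Then $\|f\|_2\le C$ by (3), and
$$
[f,B_\iota]=\langle h,B_\iota\rangle_Q-\mathcal C''(f,B_\iota).
$$
The first term is $O(1/K)$ because $a_0$ is bounded. The second is $O(\|f\|_2/K)$ because the pair densities under $Q''$ are bounded. So the B-spline coefficients of $f$ are bounded, and hence so is $\|f\|_\infty$. ∎
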